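# Critical Points and Minimax Rates in Nonparametric Regression with Epanechnikov Berkson Errors and Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin (2017) estimates a regression function from primary and validation data by solving a Fredholm equation. The method is tested with a bounded surrogate, normal regression errors and a Berkson error density proportional to $(1-u^2)^\rho$. In this design the equation does not determine the regression function, and we ask what any method can achieve.

We consider functions of Hölder smoothness $s$ whose first $q$ derivatives are never all below a sufficiently small threshold, where $2\le q<s$. If $s<q+1$, or if $q$ is large, the minimax mean integrated squared error from $N$ primary observations is at least of order $N^{-(2s+1)/(2s+4q+2\rho+5)}$, up to a logarithmic factor. For $\rho=1$, $s\ge3$, known regression error variance and a validation sample at least proportional to $N$, a minimum distance estimator attains this rate up to a logarithmic factor. For non-integer $s>3$ and $q=\lfloor s\rfloor$, the minimax exponent is then below $1/3$, however large $s$ is.

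## Keywords

Berkson Errors, Ill-Posed Inverse Problems, Minimax Lower Bounds, Nonparametric Regression, Validation Data

## 1. Introduction

Consider the regression model

$$Y=g(X)+\varepsilon, \tag{1}$$

in which $Y$ and $X$ are never observed together. A surrogate $W$ links the primary data $\{(Y_i,W_i)\}_{i=1}^N$ to independent validation data $\{(X_i,W_i)\}_{i=N+1}^{N+n}$. If $E[\varepsilon\mid W]=0$, then $g$ solves

$$Tg=m, \tag{2}$$

where $T$ is the integral operator whose kernel is the joint density of $(X,W)$, and $m(w)=E(Y\mid W=w)f_W(w)$. Yin [1] estimates $T$ and $m$ by orthogonal series, applies Tikhonov regularization, and derives rates under a source condition.

The simulations in [1] use a Berkson error, $X=W+\delta$, with both $W$ and $\delta$ bounded. There $T$ is not injective, and Section 4 shows that both simulated curves have a component in its null space. A better solver for (2) cannot recover that component, so any improvement must use more of the distribution of $Y$ than its conditional mean.

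Nonparametric Berkson regression was studied by Delaigle, Hall and Qiu [2], who point out that identification depends on the supports of $W$ and $\delta$. Meister [3] treats normal errors with a bounded design, and Proksch, Bissantz and Holzmann [4] treat errors whose characteristic function has no zeros. For an injective operator that smooths by $a$ derivatives, the usual rate is $N^{-2s/(2s+2a+1)}$ [5]. These rates require the conditional mean to determine $g$. Without injectivity, regularized estimators converge to a projection of $g$ [6]. Further information is used by Wang [7], who fits two conditional moments in parametric Berkson models, and by Schennach [8], who assumes an additional instrument.

In this paper we prove a lower bound for all estimators in the design of [1]. It depends on the order of the critical points of $g$. For the Epanechnikov error, the first of the three error laws in [1], we match it up to logarithms under the conditions of Corollary 3.1. The exponent is $(2s+1)/(2s+4q+7)$, whereas an injective operator of the same order would give $2s/(2s+5)$.

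Two general ideas are borrowed. The use of Hermite moments and moment matching comes from mixture estimation and uncoupled regression [9] [10]. Fitting over all intervals at once follows Nemirovski [11].

Section 2 describes the model and the estimator, and Section 3 states the bounds. Section 4 returns to the simulated examples of [1], and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Model and Moment Estimation

### 2.1. Model

Let $X=W+\delta$, where $W$, $\delta$ and $\varepsilon\sim N(0,\sigma^2)$ are independent and $\sigma>0$ is known. The densities of $W$ and $\delta$ are

$$f_W(w)=\tfrac38(1-w^2/4),\quad |w|\le2,\qquad f_\delta(u)=\frac{(1-u^2)^\rho}{B(1/2,\rho+1)},\quad |u|\le1, \tag{3}$$

with $\rho$ a positive integer. The values used in [1] are $\rho=1,3,5$. The support of $X$ is $[-3,3]$, and $\|\cdot\|$ denotes the $L_2$ norm. We have $T=f_WS$, where

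$$(Su)(w)=\int_{-1}^1u(w+t)f_\delta(t)\,dt,\qquad |w|\le2 .$$

Let $\mathrm{He}_j$ be the Hermite polynomial satisfying $E\,\mathrm{He}_j(y+\varepsilon)=y^j$. Then

$$E[\mathrm{He}_j(Y)\mid W=w]=S(g^j)(w),\qquad j\ge1. \tag{4}$$

Equation (2) is the case $j=1$.

### 2.2. Minimum Distance Estimation

Let $\|u\|_{C^s}$ be the Hölder norm on $[-3,3]$. For integer $s$ it requires $u^{(s-1)}$ to be Lipschitz. Put $\mathcal G_s=\{u:\|u\|_{C^s}\le R\}$.

Write $N_*=\min(N,n)\ge3$ and $K=\lceil\sqrt{N_*}\rceil$. Let $\mathcal I$ be the family of nondegenerate subintervals of $[-2,2]$ with endpoints in $K^{-1}\mathbb Z$. We define $\hat g$ as a measurable minimizer, over the compact set $\mathcal G_s\subset C[-3,3]$, of

$$\max_{1\le j\le7}\ \max_{B\in\mathcal I}\ |B|^{-1/2}\left|\frac1N\sum_{i=1}^N\mathrm{He}_j(Y_i)1_B(W_i)-\frac1n\sum_{i=N+1}^{N+n}u(X_i)^j1_B(W_i)\right|. \tag{5}$$

As in [1], the relation between $X$ and $W$ enters the estimator only through the validation data.

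## 3. Theoretical Properties

We use the following conditions.

**Assumption 1.** The data follow the model of Section 2.1.

**Assumption 2.** The integer $q$ satisfies $2\le q<s$, and for some $\kappa>0$ the function $g$ belongs to

$$\mathcal G_{s,q}=\Big\{g\in\mathcal G_s:\ \max_{1\le j\le q}|g^{(j)}(x)|\ge\kappa\ \text{ for all }x\in[-3,3]\Big\}.$$

Thus $g$ may have critical points, but their order is at most $q$. For non-integer $s$, the choice $q=\lfloor s\rfloor$ is the weakest condition of this kind. The minimax risk is

$$\mathcal R(N,n)=\inf_{\tilde g}\sup_{g\in\mathcal G_{s,q}}E\|\tilde g-g\|^2,$$

where the estimators $\tilde g$ may use the true law of $(X,W)$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. There are constants $q_0(\rho)$ and $\kappa_0(s,q,\rho)>0$ with the following property. Suppose that $\kappa\le\kappa_0R$ and that either (i) $s<q+1$ or (ii) $q\ge q_0(\rho)$. Then, for all $n$ and all large $N$,*

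$$\mathcal R(N,n)\ \ge\ c\,N^{-\frac{2s+1}{2s+4q+2\rho+5}}(\log N)^{-(4s+2)}. \tag{6}$$

*In case (ii) the logarithmic factor can be omitted.*

**Theorem 3.2.** *Let Assumption 1 hold with $\rho=1$, and let $s\ge3$. Then $\sup_{g\in\mathcal G_s}E\|\hat g-g\|^2\le CN_*^{-c}$ for some $c>0$. Moreover, for every integer $2\le q<s$ and every $\kappa>0$,*

$$\sup_{g\in\mathcal G_{s,q}}E\|\hat g-g\|^2\ \le\ C\left(\frac{\log N_*}{N_*}\right)^{\frac{2s+1}{2s+4q+7}}. \tag{7}$$

The estimator does not depend on $q$ or $\kappa$.

The exponent can be explained informally. Changing $g$ by $\ell^s$ on an interval of length $\ell$ ordinarily moves the conditional law of $Y$ by at least $\ell^{s+\rho+1}$. If the change is repeated near $x-2$, $x$ and $x+2$, the effects at the two ends of the window $[w-1,w+1]$ can cancel. The effect on the first two moments can be made negligible, and the effect on the third gains a factor $\ell$. Near critical points of order $q$ it gains a further factor $\ell^{2q}$. What remains has size $\ell^{s+2q+\rho+2}$ and is seen by about $N\ell$ observations.

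Combining the theorems gives the following result.

**Corollary 3.1.** *Let the conditions of Theorem 3.1 hold with $\rho=1$ and $s\ge3$, and let $\liminf n/N>0$. Then, up to logarithmic factors, $\mathcal R(N,n)$ is of order*

$$N^{-\frac{2s+1}{2s+4q+7}}.$$

*For every non-integer $s>3$ with $q=\lfloor s\rfloor$, the exponent is less than $1/3$. For $s=q+1$ with $q\ge q_0(1)$, it equals $1/3$.*

## 4. The Simulated Examples

We report no new simulations. Instead we find the limit of the estimator $\hat g^\alpha=(\alpha I+\hat T^*\hat T)^{-1}\hat T^*\hat m$ of [1]. We work on the original scale, since an affine change to $[0,1]$ has no effect. Part 1 below is standard (compare [6]).

**Proposition 4.1.** *Let Assumption 1 hold, and let $g^\dagger$ be the projection of $g$ on $(\ker T)^\perp$.*

1) *If $\alpha\to0$ and $(\|\hat m-m\|^2+\|\hat T-T\|^2)/\alpha\to0$ in probability, then $\|\hat g^\alpha-g^\dagger\|\to0$ in probability.*

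2) *If $g$ is the restriction of a nonzero real analytic Schwartz function, then $g^\dagger\ne g$.*

The curves simulated in [1] are a sum of three Gaussian functions and $5\sin(2x)\exp(-16x^2/50)$. Both satisfy the condition of part 2, so under the conditions of part 1 the estimator is inconsistent for both. The proposition does not measure the missing component, which may be small.

Both curves lie in some $\mathcal G_{s,q}$, so Theorem 3.2 applies to them when $\rho=1$. Theorem 3.1 concerns the worst case and does not say that these two curves are difficult.

## 5. Discussion

For Epanechnikov Berkson errors, higher conditional moments recover what the Fredholm equation loses, and they do so at a polynomial rate. Under the conditions of Corollary 3.1 we have found the best exponent. For $s=3.5$ and $q=3$, for example, it is $4/13$, against $7/12$ for an injective operator of the same order.

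Several questions remain open. We have no matching upper bound for $\rho\ge2$. The constant $q_0$ is large and has not been optimized, and we do not know the exact exponent when $q$ is small and $s\ge q+1$, or on the whole ball $\mathcal G_s$. We have not treated unknown $\sigma$, closed the logarithmic gap, or studied the computation of the nonconvex minimum in (5).

## Appendix

Positive constants $c,C$ depend only on $s,q,\rho,R,\kappa,\sigma$ and may change from line to line. The symbol $D$ denotes differentiation.

### Proof of Theorem 3.1

Integrating by parts $2\rho+1$ times gives, for $u\in C^{2\rho+1}$,

$$D^{2\rho+1}Su(w)=S(D^{2\rho+1}u)(w)=c_\rho\{\mathcal A(D)u(w+1)-\mathcal A(-D)u(w-1)\}. \tag{8}$$

Here $\mathcal A$ is the monic multiple of $\sum_{j=\rho}^{2\rho}(-1)^jf_\delta^{(j)}(1)z^{2\rho-j}$. Thus $\mathcal A(z)=z^\rho-\frac\tau2z^{\rho-1}+\cdots$, with $\tau=\rho(\rho+1)$. Put $\mathcal B(z)=(-1)^\rho\mathcal A(-z)$.

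A triple of functions $(u_{-1},u_0,u_1)$ is called *balanced* if

$$\mathcal A(D)u_1=\mathcal B(D)u_0,\qquad \mathcal A(D)u_0=\mathcal B(D)u_{-1}.$$

A triple supported in $(-1,1)$ is identified with the function $u(x+2i)=(-1)^{\rho i}u_i(x)$ on $[-3,3]$. By (8), a balanced triple satisfies $D^{2\rho+1}Su=0$. With

$$\mathcal P_{-1}=\mathcal A^2,\qquad \mathcal P_0=\mathcal{AB},\qquad \mathcal P_1=\mathcal B^2,$$

every triple of the form $(\mathcal P_i(D)v)$ is balanced.

Set $p=3(\rho+3)(2\rho+1)+1$ and $q_0=6\rho(2\rho+1)p$.

**Lemma A.1.** *Assume (i) or (ii) of Theorem 3.1. For small $\ell>0$, put $\ell_*=2\ell\log^2(1/\ell)$ in case (i) and $\ell_*=p\ell$ in case (ii). There are a smooth function $\bar g$ on $[-3,3]$ and triples $d^{(1)},\dots,d^{(p)}$ of class $C^{2\rho+1}$, supported in non-overlapping subintervals of $[0,\ell_*]$, with the following properties. Write $\bar g_i=\bar g(\cdot+2i)$.*

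a) *As $\ell\to0$, $\bar g$ converges in $C^s$ to a smooth function $g^\circ$ whose first $q$ derivatives have no common zero.*

b) *The triples $(d_i^{(b)})$ and $(\bar g_id_i^{(b)})$ satisfy the balance equations with uniform error $O(\ell^M)$, for every $M$.*

c) *On $[0,\ell_*]$,*
$$|\bar g_i|\le C\ell_*^q,\qquad |\bar g_i-\bar g_0|\le C\ell_*^{q+1},\qquad |d_i^{(b)}|\le C,\qquad |d_i^{(b)}-d_0^{(b)}|\le C\ell .$$

d) *$\|d^{(b)}\|_{C^s}\le C\ell^{-s}$ and $\|d^{(b)}\|^2\ge c\ell$.*

**Proof of Lemma A.1, case (i).** We use the variable $t=x/\ell$ and put $\mathcal A_\ell(z)=\ell^\rho\mathcal A(z/\ell)$. The balance equations become $\mathcal A_{\pm\ell}(D)u_{\pm1}=\mathcal A_{\mp\ell}(D)u_0$.

*Step 1: two balanced triples.* With $k=2\rho(q+1)$, define

$$\mathcal E_\ell=(\mathcal A_\ell\mathcal A_{-\ell})^{q+1}=z^k+O(\ell^2),\qquad 
\mathcal V_\ell=\frac{\mathcal A_{-\ell}}{\mathcal A_\ell}=1+\frac{\tau\ell}z+\frac{\tau^2\ell^2}{2z^2}+O(\ell^3).$$

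For $0\le j\le q$, the function $\mathcal F_{j,\ell}=\mathcal E_\ell\,\partial_z^j\mathcal V_\ell/j!$ is a polynomial in $(z,\ell)$. It is divisible by $\ell$ when $j\ge1$. For a smooth $v$ and a polynomial $P$ of degree at most $q$, put

$$u_0=\mathcal E_\ell(D)v,\quad u_{\pm1}=\mathcal F_{0,\pm\ell}(D)v,\quad \tilde u_0=0,\quad \tilde u_{\pm1}=\sum_{j=1}^qP^{(j)}\mathcal F_{j,\pm\ell}(D)v .$$

Both $(u_i)$ and $(Pu_i+\tilde u_i)$ are balanced. These are identities between differential operators, so it suffices to check them on $v=e^{zt}$ with $\mathcal E_\ell(z)\ne0$. There they follow from

$$Pu_{\pm1}+\tilde u_{\pm1}=\mathcal E_\ell(z)e^{zt}\,\mathcal V_{\pm\ell}(z+D)P .$$

It remains to choose $v$ so that the quotients $\tilde u_i/u_i$ are smooth.

*Step 2: one zero.* On $|t|\le1/2$ take

$$v=(-1)^{k/2}\sin t+v_{\alpha,\beta}(t),\qquad v_{\alpha,\beta}(t)=\frac{\alpha t^{k-2}}{(k-2)!}+\frac{\beta t^{k-3}}{(k-3)!}.$$

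Then $u_1=\sin t-\tau\ell\cos t+O(\ell^2)$ has a single simple zero $\xi=\tau\ell+O(\ell^2)$. The quantity $\Phi(\ell)=\tilde u_1(\xi)/\ell$ is smooth in $\ell$, $\alpha$, $\beta$ and the coefficients of $P'$. When $P'=1$,

$$\Phi(\ell)=-\tau(\alpha-\sin\xi)-\tau^2\ell(\cos\xi+\alpha\xi+\beta)+O(\ell^2)=-\tau\alpha-\tau^2\beta\ell+O(\ell^2).$$

The smooth map

$$\Big(\frac{\Phi(\ell)+\Phi(-\ell)}2,\ \frac{\Phi(\ell)-\Phi(-\ell)}{2\ell}\Big)$$

therefore equals $(-\tau\alpha,-\tau^2\beta)$ at $\ell=0$, $P'=1$. By the implicit function theorem it has a zero $(\alpha,\beta)$, which tends to $0$ as $(\ell,P')\to(0,1)$. For this choice, $\tilde u_i$ vanishes at the zero of $u_i$ for both $i=\pm1$.

*Step 3: all zeros.* Take $P=t^q$ and $t_0=\log^2(1/\ell)$. For $j\pi\in[t_0/2,3t_0]$, the coefficients of $P'(j\pi+\cdot)/P'(j\pi)$ tend uniformly to those of the polynomial $1$. Step 2 supplies corresponding parameters $(\alpha_j,\beta_j)=o(1)$.

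Divide $[t_0,2t_0]$ into $p$ equal blocks. Let $\varsigma\ge0$ be smooth, with each derivative of positive order bounded uniformly in $\ell$. On each $[j\pi-1,j\pi+1]$, let it equal the distance from $j\pi$ to the nearest block centre. Let $\zeta$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For a small fixed $\vartheta>0$, set

$$v=e^{-\vartheta\varsigma(t)}\Big[(-1)^{k/2}\sin t+\sum_j(-1)^j(\zeta v_{\alpha_j,\beta_j})(t-j\pi)\Big].$$

Then $e^{\vartheta\varsigma}u_i=\sin t+O(\vartheta)+o(1)$, which is bounded away from zero at distance at least $1/4$ from $\pi\mathbb Z$. Within distance $1/2$ of $j\pi$, the functions $u_i$ and $\tilde u_i$ are constant multiples of translates of those in Step 2. Hence $\tilde u_i/u_i$ is smooth on $[t_0-1,2t_0+1]$. It and each of its derivatives are $O(\ell t_0^{q-1})$.

Choose a smooth $g^\circ$ that equals $(x-2i)^q$ near $2i$, for $i=-1,0,1$, and whose other critical points are nondegenerate. Let $\zeta_0$ be a cutoff equal to $1$ on $[t_0,2t_0]$ and supported in $[t_0-1,2t_0+1]$. Let $\zeta_b$ be a cutoff supported in block $b$ and equal to $1$ except within distance $1$ of its ends. Put

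$$\bar g_i(x)=g^\circ(x+2i)+\ell^q(\zeta_0\tilde u_i/u_i)(x/\ell),\qquad d_i^{(b)}(x)=(\zeta_bu_i)(x/\ell).$$

Then $\|\bar g-g^\circ\|_{C^s}=O(\ell^{q+1-s}t_0^{q-1})\to0$, which is (a). Where $\zeta_b$ varies, $v$ and its derivatives are $O(e^{-ct_0})$, so Step 1 gives (b). Finally, $u_i$ has bounded derivatives, $u_i-u_0=O(\ell)$, and $|u_0|\ge c$ on an interval of length $1$ near each block centre. This gives (c) and (d). ∎

**Proof of Lemma A.1, case (ii).** Let $\Pi=\prod_{b=0}^p(x-b\ell)$ and fix an integer $k>s+4\rho+2$. Write $\mathcal P_i(D)\Pi^k=\Pi^{k-2\rho}\pi_i$, where $\pi_i$ is a polynomial in $(x,\ell)$. Put

$$F=x^{q-q_0}(\pi_{-1}\pi_0\pi_1)^{2\rho+1},\qquad \gamma_i=\frac{\mathcal P_i(D)(F\Pi^k)}{\mathcal P_i(D)\Pi^k}.$$

Since $\mathcal P_i$ has degree $2\rho$, Leibniz' rule shows that $\gamma_i$ is a polynomial in $(x,\ell)$.

All three $\mathcal P_i$ are monic. The lowest homogeneous part of $\pi_i$ is therefore $\Pi^{2\rho-k}D^{2\rho}\Pi^k$, of degree $2\rho p$, for every $i$. It follows that the lowest homogeneous part of $\gamma_i$ has degree $q$ and does not depend on $i$. At $\ell=0$ it is a positive multiple of $x^q$.

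Choose a smooth $g^\circ$ that equals $\gamma_i(x-2i,0)$ near $2i$ and whose other critical points are nondegenerate. With a fixed cutoff $\zeta$ supported in $(-1,1)$ and equal to $1$ near $0$, set

$$\bar g_i(x)=g^\circ(x+2i)+\zeta(x)\{\gamma_i(x,\ell)-\gamma_i(x,0)\},\qquad d_i^{(b)}=\ell^{2\rho-k(p+1)}1_{[(b-1)\ell,b\ell]}\,\mathcal P_i(D)\Pi^k .$$

Property (a) is immediate. Property (b) holds with no error, by the definition of $\gamma_i$. Properties (c) and (d) follow by substituting $x=\ell t$ and comparing lowest homogeneous parts. ∎

**Proof of Theorem 3.1.** Multiply $\bar g$ and $g^\circ$ by a constant so that $\|g^\circ\|_{C^s}=R/3$. For a unit vector $\theta\in\mathbb R^p$, let

$$d=c_1\ell^s\sum_b\theta_bd^{(b)},\qquad g^\pm=\bar g\pm d,\qquad h_j=(g^+)^j-(g^-)^j .$$

By (a) and (d), $g^\pm\in\mathcal G_{s,q}$ if $c_1$, $\kappa_0$ and $\ell$ are small. Also $\|g^+-g^-\|^2\ge c\ell^{2s+1}$.

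Each $h_j$ corresponds to a triple $(h_{j,i})$ and is odd in $\theta$. By the Borsuk-Ulam theorem, an odd continuous map from the unit sphere of $\mathbb R^p$ to $\mathbb R^{p-1}$ has a zero. We can therefore choose $\theta$ so that every $h_{j,i}$ with $1\le j\le\rho+3$ is orthogonal to all polynomials of degree at most $2\rho$.

For these $j$, $Sh_j(w)$ vanishes unless $w=x\pm1$ with $x\in[0,\ell_*]$. Extend $f_\delta$ as a polynomial. Orthogonality gives

$$Sh_j(x+1)=\int_0^x\big\{(-1)^\rho f_\delta(t-x+1)h_{j,1}(t)-f_\delta(t-x-1)h_{j,0}(t)\big\}\,dt .$$

Both kernels equal $c(t-x)^\rho+O(\ell_*^{\rho+1})$, with the same $c$. For $j\ge3$, property (c) gives

$$|h_{j,i}|\le C\ell^s\ell_*^{2q},\qquad |h_{j,i}-h_{j,0}|\le C\ell^s\ell_*^{2q+1}.$$

The same calculation applies at $x-1$, and hence

$$\|Sh_j\|\le C\ell^s\ell_*^{2q+\rho+5/2}. \tag{9}$$

For $h_1=2d$ and $h_2=4\bar gd$, property (b) and (8) give $D^{2\rho+1}Sh_j=O(\ell^M)$. Since $Sh_j$ vanishes on an interval, $Sh_j=O(\ell^M)$, so (9) holds for these too.

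Let $\varphi$ be the density of $\varepsilon$. The conditional densities of $Y$ are $f^\pm(y\mid w)=S[\varphi(y-g^\pm)](w)$. On the support of $d$ we have $|g^\pm|\le C\ell_*^q$. Expanding $u\mapsto\varphi(y-u)$ at zero gives

$$|f^+-f^-|\le Ce^{-y^2/(2\sigma^2)+C|y|}\Big(\sum_{j\le\rho+3}|Sh_j(w)|+\ell^s\ell_*^{q(\rho+3)}\Big).$$

Also $f^-\ge ce^{-y^2/(2\sigma^2)-C|y|}$ and $q(\rho+3)\ge2q+\rho+5/2$. The chi-square divergence for one primary observation is thus at most $C\ell^{2s}\ell_*^{4q+2\rho+5}$.

Take $\ell=cN^{-1/(2s+4q+2\rho+5)}$, divided by $(\log N)^2$ in case (i). The divergence is then at most $1/N$, so that of the primary sample is at most $e-1$. The validation data have the same law under $g^+$ and $g^-$. The two-point bound [12, Theorem 2.2] gives $\mathcal R(N,n)\ge c\ell^{2s+1}$. ∎

### Proof of Theorem 3.2

Now $\rho=1$, and we may assume that $N_*$ is large. Write $u_\pm(w)=u(w\pm1)$. Direct differentiation gives

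$$Lu:=\tfrac23(Su)''=u_++u_--\int_{w-1}^{w+1}u. \tag{10}$$

Put

$$J=[-1,1],\qquad \eta=\sqrt{\log N_*/N_*},\qquad d=\hat g-g,\qquad h_j=\hat g^j-g^j,\qquad \Lambda=\sup_{[-2,2]}|d| .$$

Fix a scale $0<r\le1/2$. A *test function* is a function $\psi$ on $\mathbb R$, supported in a subinterval of $J$ of length at most $r$, with $\psi''$ Lipschitz and $|\psi^{(i)}|\le r^{-i}$ for $0\le i\le3$. Define

$$\|u\|_r=\sup_\psi\frac1r\Big|\int u\psi\Big| .$$

We say that $v$ has *size* $\lambda$ on an interval if $r^i|v^{(i)}|\le C\lambda$ there for $0\le i\le3$. Multiplying a test function supported there by $v$ gives $C\lambda$ times a test function.

A *bump* on an interval of length between $cr$ and $r$ is a smooth $\chi\ge0$ supported in it, with $\int\chi=r$ and $|\chi^{(i)}|\le C_ir^{-i}$. On such an interval, Taylor's formula and the equivalence of norms on polynomials give

$$r^i\sup|v^{(i)}|\le C\big(\sup|v|+r^s\|v\|_{C^s}\big),\qquad 0\le i\le s. \tag{11}$$

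**Lemma A.2.** *Uniformly in $g\in\mathcal G_s$, the following hold with probability at least $1-C/N_*$, for all $r$ and $1\le j\le7$:*

$$\|Lh_j\|_r\le C\eta r^{-5/2},\qquad \sup_J|Lh_j|\le C\eta^{\frac s{s+5/2}},\qquad \sup_{[-2,2]}|Lh_j|\le C\eta^{\frac s{s+7/2}},\qquad \Big|\int_Jf_WSd\Big|\le C\eta .$$

**Proof of Lemma A.2.** For independent centred copies $\xi_1,\dots,\xi_k$ of $\xi$, the Fuk-Nagaev inequality [13] gives

$$P\Big(\Big|\sum\xi_i\Big|\ge t\Big)\le Ck\,E|\xi|^{14}t^{-14}+2\exp\{-ct^2/(kE\xi^2)\}.$$

Apply it to $\mathrm{He}_j(Y)1_B(W)$ and to $1(X\le x)1_B(W)$, after centring, for $B\in\mathcal I$ and $x\in K^{-1}\mathbb Z\cap[-3,3]$. The required moments are $O(|B|)$. Each sample mean is therefore within $C\eta|B|^{1/2}$ of its expectation, except with probability $CN_*^{-3}$. There are $O(N_*^{3/2})$ such means.

Monotonicity extends the bound to all $x$. The formula $u^j(X)=u^j(3)-\int(u^j)'(x)1(X\le x)\,dx$ then extends it to $u(X)^j1_B(W)$ for all $u\in\mathcal G_s$. Comparing (5) at $\hat g$ and at $g$, and using (4), we obtain

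$$\Big|\int_Bf_WSh_j\Big|\le C\eta|B|^{1/2},\qquad B\in\mathcal I. \tag{12}$$

The integrand is Lipschitz, so (12) on single grid cells bounds it by $C\eta K^{1/2}$. Hence (12) holds for every interval $B\subset[-2,2]$. This gives the last assertion.

For a test function, $\int\psi Lh_j=\frac23\int(\psi''/f_W)f_WSh_j$. One further integration by parts and (12) give the first assertion.

Now take $\psi$ to be a kernel of bandwidth $r$ that reproduces polynomials of degree less than $s$ at $w$. This gives $|Lh_j(w)|\le C(r^s+\eta r^{-5/2})$ on $J$. For general $|w|\le2$, support the kernel at distance between $r$ and $2r$ from $w$, towards the origin. There $f_W\ge cr$, which gives the bound $C(r^s+\eta r^{-7/2})$. Optimizing over $r$ completes the proof. ∎

We work on the event of Lemma A.2. Its complement contributes $O(1/N_*)$ to the risk.

**Lemma A.3.** *For $g\in\mathcal G_s$ we have $\Lambda\le C\eta^c$, and*

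$$\|d\|\le C\big(\|d\|_{L_2[-2,2]}+\eta^{s/(s+7/2)}\big). \tag{13}$$

**Proof of Lemma A.3.** For a polynomial $P$, (10) gives

$$(L[P(u)])'=u_+'P'(u_+)+u_-'P'(u_-)-P(u_+)+P(u_-).$$

Thus $(Lh_j)'$ is a polynomial in the eight bounded numbers $g_\pm,\hat g_\pm,g'_\pm,\hat g'_\pm$.

Suppose these polynomials vanish for $1\le j\le7$. By Hermite interpolation there is a $P$ of degree at most $7$ with $P(y)=y$ and $P'(y)=0$ at the points $g_\pm,\hat g_\pm$. Using this $P$ shows that $d_+=d_-$.

The Łojasiewicz inequality [14, Corollary 2.6.7] states that $|F_1|\le C|F_2|^c$ for continuous semialgebraic functions on a compact box, provided $F_1$ vanishes wherever $F_2$ does. Together with Lemma A.2 and (11), it gives

$$|d_+-d_-|\le C\max_{j\le7}|(Lh_j)'|^c\le C\eta^{c}\quad\text{on }J .$$

Since $(d_++d_-)'=(Ld)'+d_+-d_-$, the function $d$ is within $C\eta^c$ of a constant on $[-2,2]$. The last bound of Lemma A.2 shows that this constant is $O(\eta^c)$.

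For $1\le w\le2$, (10) reads $d(w+1)=Ld(w)-d(w-1)+\int_{w-1}^{w+1}d$. Gronwall's inequality gives

$$|d(w+1)|\le|d(w-1)|+C\big(\|d\|_{L_1[-2,2]}+\sup|Ld|\big).$$

The interval $[-3,-2]$ is treated in the same way, and (13) follows. ∎

This proves the first statement of Theorem 3.2. From now on let $g\in\mathcal G_{s,q}$, and define $\ell$ by $\eta=\ell^{s+2q+7/2}$. Since $s\ge3$ and $q\ge2$,

$$\eta^{s/(s+5/2)}\le\ell^{s+q},\qquad \eta^{s/(s+7/2)}\le\ell^{s+1/2}. \tag{14}$$

Let $\bar g=(g+\hat g)/2$. By Lemma A.3 and (11), $\max_{1\le j\le q}|\bar g^{(j)}|\ge\kappa/2$ on $[-2,2]$. On $J$, for $0\le j\le3$, put

$$a=\bar g_+,\qquad b=\bar g_-,\qquad \Delta=a-b,\qquad G_j(w)=\int_{w-1}^{w+1}\bar g^jd,\qquad e_j=L(\bar g^jd).$$

Then

$$G_j=a^jd_++b^jd_--e_j,\qquad G_j'=a^jd_+-b^jd_- . \tag{15}$$

We have $h_1=d$, $h_2=2\bar gd$, $h_3=3\bar g^2d+d^3/4$ and $h_4=4\bar g^3d+\bar gd^3$. With $\eta_r=\eta r^{-5/2}$, Lemma A.2 and (14) give

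$$\|e_j\|_r\le C(\eta_r+\Lambda^3),\qquad \sup_J(|e_0|+|e_1|)\le C\ell^{s+q}. \tag{16}$$

Finally, let $H_a=G_1-aG_0$ and $H_b=G_1-bG_0$, and for $j=0,1$ let

$$V_j=G_{j+2}-(a+b)G_{j+1}+abG_j=-e_{j+2}+(a+b)e_{j+1}-ab\,e_j . \tag{17}$$

The next lemma rests on three quadratic expressions in the $G_j$ that are almost constant in $w$.

**Lemma A.4.** *For small $r$, $\|H_aH_b\|_r\le C\omega$, where $\omega=(\Lambda+r^s)(\eta_r+\Lambda^3)$.*

**Proof of Lemma A.4.** Put

$$Q_0=G_0G_2-G_1^2,\qquad Q_1=G_0G_3-G_1G_2,\qquad Q_2=G_1G_3-G_2^2 .$$

Each is a quadratic form in $G=(G_0,\dots,G_3)$ that vanishes at every vector $(1,y,y^2,y^3)$. If $\mathsf Q_k$ is the associated symmetric bilinear form, (15) gives

$$Q_k'=2\mathsf Q_k(G,G')=-2\mathsf Q_k(e,G').$$

By (11), $G$ and $G'$ have size $\Lambda+r^s$. Hence $\|Q_k'\|_r\le C\omega$.

Let $c_k=r^{-1}\int Q_k\chi$ for a fixed bump $\chi$ in $J$. For a test function $\psi$, the function $r^{-1}(\psi-\chi\,r^{-1}\int\psi)$ has an antiderivative $\Psi$ of size $1$, supported in $J$. We have

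$$\frac1r\int(Q_k-c_k)\psi=-\int Q_k'\Psi .$$

Splitting $\Psi$ into $O(1/r)$ test functions shows that $\|Q_k-c_k\|_r\le C\omega$.

Next we use the identity

$$a^2Q_0-aQ_1+Q_2=H_aV_1-(G_2-aG_1)V_0 .$$

By (16) and (17), it yields $\|c_0a^2-c_1a+c_2\|_r\le C\omega$. The range of $a$ on $J$ has length at least $c$, by (11) and the lower bound on its derivatives. Test with bumps at three points where the values of $a$ differ by at least $c$. The resulting linear system for $(c_0,-c_1,c_2)$ is within $O(r)$ of a Vandermonde system with bounded inverse. Thus $|c_0|\le C\omega$ and $\|Q_0\|_r\le C\omega$. The lemma follows because $H_aH_b=G_0V_0-Q_0$. ∎

**Lemma A.5.** *There are $\theta,r_0,M>0$ with the following property. Let $w_0\in J$, $r\le r_0$ and $\nu=r^q+r\min(|a'(w_0)|,|b'(w_0)|)$. If $\Lambda\le\theta\nu$, then*

$$|d_\pm(w_0)|\le M\Big(r^s+\frac{\ell^{s+q}+\sqrt\omega}{\nu}+\frac{\eta_r}{r\nu^2}\Big). \tag{18}$$

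**Proof of Lemma A.5.** We choose $\theta$ small first, and then $M$ large and $r_0$ small. Let $B\subset J$ be an interval of length $r$ containing $w_0$, and let $\lambda=\sup_B\max(|d_+|,|d_-|)$. Suppose that $\lambda$ exceeds the right side of (18). By reflection we may assume that the supremum is attained by $d_+$. By (11), (15) and (16), the functions $d_\pm$ and $G_0$ have size $\lambda$ on $B$.

Put $\nu_1=\sum_{i=1}^qr^i|a^{(i)}(w_0)|$. Then $\nu_1\ge c\nu$, $r^s\le\theta\nu_1$, and $r^i|a^{(i)}|\le C\nu_1$ on $B$ for $1\le i\le3$. Up to an error $o(\nu_1)$ as $r\to0$, the function $ra'$ is a polynomial in $(w-w_0)/r$, of degree less than $q$, whose largest coefficient has order $\nu_1$. First restrict to an interval where $|d_+|\ge\lambda/2$, and then use the equivalence of norms on polynomials. This gives an interval $B_1\subset B$, of length at least $cr$, on which

$$|d_+|\ge\lambda/2,\qquad |a'|\ge c\nu_1/r .$$

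Let $\Delta_0=\sup_{B_1}|\Delta|$. Below, a *subinterval* means a subinterval of $B_1$ of length at least $cr$.

*Case 1: $\Delta_0\le\theta\nu_1$.* In this case the constants do not depend on $\theta$. By (11), $\Delta$ has size $\theta\nu_1$ on $B_1$.

Let $\Gamma=\sup_{B_1}|G_0|$. Since $G_0'+G_0=2d_+-e_0$ and $|e_0|\le\lambda/4$, we have $\Gamma\ge c\lambda r$. Hence $|G_0'|\le C\Gamma/r$, and $|G_0|\ge\Gamma/2$ on a subinterval.

Define $z=a-a'\Delta/(a'+b')$ and $U=zG_0-G_1$. From (15),

$$V_0'=(a'+b')U,\qquad U'=z'G_0+(z-a)d_+-(z-b)d_- .$$

Here $|a'+b'|$ and $|z'|$ are at least $c\nu_1/r$, while $|z-a|+|z-b|\le C\theta\nu_1$. For small $\theta$ we get $|U'|\ge c\Gamma\nu_1/r$ on the subinterval. On a further subinterval, $|U|\ge c\Gamma\nu_1$ and so $|V_0'|\ge c\Gamma\nu_1^2/r$. A bump $\chi$ there satisfies

$$\Big|\int V_0\chi'\Big|\ge c\Gamma\nu_1^2 .$$

On the other hand,

$$V_0=-\tfrac13Lh_3+\tfrac12(a+b)Lh_2-ab\,Lh_1+\tfrac1{12}L(d^3),$$

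$$L(d^3)=(G_0+Lh_1)(d_+^2-d_+d_-+d_-^2)-\int_{w-1}^{w+1}d^3 .$$

The last integral has derivative $O(\lambda^3)$ on $B$. By Lemma A.2 and $\lambda\le\Lambda\le C\theta\nu_1$,

$$\Big|\int V_0\chi'\Big|\le C(\eta_r+\lambda^2\Gamma+\lambda^3r)\le C\eta_r+C\theta^2\Gamma\nu_1^2 .$$

Fix $\theta$ small enough to absorb the last term. Then $\lambda r\nu^2\le C\eta_r$, which is impossible for large $M$.

*Case 2: $\Delta_0>\theta\nu_1$.* The constants may now depend on $\theta$. On $B_1$, $\Delta$ has size $\Delta_0$, and $r^i|b^{(i)}|\le C\Delta_0$ for $1\le i\le3$. Choose a subinterval $B_2$ on which $|\Delta|\ge\Delta_0/2$. By (15),

$$H_b=\Delta d_+-e_1+be_0,\qquad H_b'=\Delta d_+-b'G_0 .$$

For large $M$, it follows that $|H_b|\ge\lambda\Delta_0/8$ on $B_2$, and that $1/H_b$ has size $1/(\lambda\Delta_0)$ there. Lemma A.4 then gives, for test functions $\psi$ supported in $B_2$,

$$\frac1r\Big|\int H_a\psi\Big|\le\frac{C\omega}{\lambda\Delta_0}\le\frac{C\lambda\nu_1}{M}. \tag{19}$$

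Equation (15) also gives $a'G_0=-H_a'-H_a-e_1+ae_0$. Testing with a bump $\chi$ on $B_2$ and using (19), we find that $|G_0|\le C\lambda/M$ at some point of $B_2$. Since $|G_0'|\le2\lambda$, we have $|G_0|\le C\lambda(M^{-1}+r)$ throughout $B_2$.

Finally, test $H_b=H_a+\Delta G_0$ with $\chi$. This gives $\lambda\Delta_0/8\le C\lambda\Delta_0(M^{-1}+r)$, which is impossible for large $M$ and small $r_0$. ∎

**Proof of Theorem 3.2.** We first show that $\Lambda\le C\ell^s$. If $\Lambda>0$, choose $r$ with $Mr^s=\Lambda/2$. By Lemma A.3, $r$ is small. Since $s>q$ and $\nu\ge r^q$, Lemma A.5 applies at every point of $J$. If $r\ge\ell$, substitution in (18) gives

$$r^s\le Cr^s\big(\ell/r+r^{s-q}\big).$$

Hence $r\le C\ell$, as required.

Next we improve the bound away from the critical points. For $w\in J$ put

$$\mu(w)=1+\ell^{1-q}\min(|a'(w)|,|b'(w)|),\qquad t=\mu^{4/(7s)}\le\mu^{4/21},\qquad r=\ell/t .$$

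Then

$$\nu\ge c\ell^q\mu/t,\qquad \eta_r=\ell^{s+2q+1}t^{5/2},\qquad \sqrt\omega\le C\ell^{s+q}t^{5/4}.$$

In particular $\Lambda\le\theta\nu$, and Lemma A.5 gives

$$|d_\pm(w)|\le C\ell^s\big(\mu^{-4/7}+t^{9/4}\mu^{-1}+t^{11/2}\mu^{-2}\big)\le C\ell^s\mu(w)^{-4/7}. \tag{20}$$

If $|u^{(k)}|\ge c$ on an interval, with $k\ge1$, then the set where $|u|\le y$ has measure at most $Cy^{1/k}$ [15]. Divide $[-2,2]$ into boundedly many intervals, on each of which some $|\bar g^{(i)}|$ with $1\le i\le q$ is at least $\kappa/4$. Applying the estimate to $\bar g'$ gives

$$|\{\mu\le y\}|\le C\ell y^{1/(q-1)}\le C\ell y,\qquad y\ge1 .$$

Thus $\int_J\mu^{-8/7}\le C\ell$, and (20) yields $\|d\|^2_{L_2[-2,2]}\le C\ell^{2s+1}$. By (13) and (14), the same bound holds on $[-3,3]$. Since $\ell=(\log N_*/N_*)^{1/(2s+4q+7)}$, this proves (7). ∎

### Proofs of Corollary 3.1 and Proposition 4.1

**Proof of Corollary 3.1.** Here $N_*\ge cN$, so (6) and (7) have the same exponent. The inequality $3(2s+1)<2s+4q+7$ is equivalent to $s<q+1$, and equality holds at $s=q+1$. ∎

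**Proof of Proposition 4.1.** Let $\hat A=(\alpha I+\hat T^*\hat T)^{-1}$, so that $\|\alpha\hat A\|\le1$ and $\|\hat A\hat T^*\|\le\alpha^{-1/2}$. We have

$$\hat g^\alpha-g^\dagger=\hat A\hat T^*(\hat m-\hat Tg^\dagger)-\alpha\hat Ag^\dagger .$$

The first term tends to zero in probability, because $m=Tg^\dagger$. For every $v$, the second has norm at most $\|g^\dagger-T^*v\|+(\sqrt\alpha+\|\hat T-T\|)\|v\|$. The range of $T^*$ is dense in $(\ker T)^\perp$, so part 1 follows.

For $v\in C_c^\infty(-1,1)$, equation (8) shows that the triple $(\mathcal P_i(D)D^{2\rho+1}v)$ lies in $\ker T$. If $g=g^\dagger$, integration by parts gives

$$D^{2\rho+1}\sum_{i=-1}^1(-1)^{\rho i}\,\mathcal P_i(-D)g(x+2i)=0,\qquad |x|<1 .$$

By analyticity this holds on $\mathbb R$. The Fourier transform of $g$, multiplied by a nonzero exponential polynomial, therefore vanishes identically. Such a polynomial has isolated zeros, so $g=0$, a contradiction. ∎
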